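# CRUST: Consecutive Rollouts Unlock Supervision from Traces a Student Cannot Write

Claude

*Autonomous unpublished manuscript*

## Abstract

A small model can often continue from an expert's partial solution even though it could never have written that solution. Methods such as BREAD exploit this by branching rollouts from expert prefixes. We prove that such rollouts can recover the full likelihood guarantee that supervised fine-tuning (SFT) would have if the traces were translated into the student's language. Call two partial solutions equal in *meaning* when neither the students nor the verifier distinguish them. A student's *fidelity* is the squared Hellinger affinity between its sequence of meanings and the expert's. For every finite student class $\Pi$, our algorithm CRUST returns a single student whose expected unhinted success rate is at least the best fidelity minus $\varepsilon$. It uses an optimal $O(\log|\Pi|/\varepsilon^2)$ training problems, whatever the horizon $T$. Its rollout cost is polynomial in $T$ and in the difficulty of one step for the base model. It needs no translation, critic or discriminator class, and the expert's states may be unreachable for every student. We also give tasks with fidelity $0.99$ on which every learner that branches from one hint per problem, including SFT followed by reinforcement learning, needs $2^{\Omega(\sqrt T)}$ problems or rollouts to reach any constant success rate.

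## 1 Introduction

Small reasoning models are usually trained with help from a larger model, and the help often does not fit. The expert's steps may be too long for the student to produce, which defeats SFT. Reinforcement learning (RL) from the prompt then has no reward to work with.

Zhang et al. [1] proposed BREAD for this situation. It lets the student finish solutions from intermediate points of an expert trace, called anchors. Two hypotheses motivate the method. The first is that a student can understand a trace that it cannot imitate. The second concerns cost: if each of $T$ steps succeeds with probability $1/\Lambda$, branching should replace a cost of $\Lambda^T$ by a polynomial in $\Lambda$ and $T$. Their theorem confirms the second hypothesis for one random walk and a learner that memorizes one path. Other guarantees for prefix hints concern tabular students [2], or assume that a policy in the student class can produce the traces [3]. This leaves the motivating case open.

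> **Question:** How much can a student that must generalize to new problems learn from traces that it can read but not write?

There is a natural target. Suppose that a translator told us what each expert prefix means, and how likely each student is to reach that meaning in its own words. We could then fit the translated traces by likelihood. We show that an outcome verifier can replace this translator. Our algorithm is CRUST (**C**onsecutive **R**ollouts **U**nlock **S**upervision from **T**races).

**Contributions:**

- **A general guarantee.** CRUST attains the best fidelity in the class, up to an additive $\varepsilon$ (Theorem 1). The guarantee does not decay with the horizon. It allows stochastic students, experts and transitions, and exponentially many ways to write each step.
- **Imperfect understanding.** A simpler variant needs only that a student's own step be nearly as useful as the expert's. Its cost is linear in $\Lambda$ (Theorem 2).
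- **Lower bounds.** One hint per problem is not enough (Proposition 1). The number of problems, the linear dependence on $\Lambda$, and the benchmark are each optimal in the worst case (Proposition 2).

Section 2 presents the method and the main guarantee. Section 3 treats imperfect understanding and optimality. Sections 4 and 5 cover related work and limitations. All proofs are in the appendix.

## 2 Proposed Method: CRUST

A solution is written in $T$ episodes, passing through finite state sets $\mathcal S_0,\dots,\mathcal S_T$. An action is a whole episode, so the number $A\ge2$ of actions may be exponential in the episode length. Transitions may be unknown and random, as with tool calls. An unknown verifier $r:\mathcal S_T\to\{0,1\}$ scores the final state.

Let $V^\pi(s)$ be the success probability of policy $\pi$ from $s$, and let $Q^\pi(s,a)$ be the same with first action $a$. The unhinted success rate is $J(\pi)=\mathbb E_{x\sim\mathcal D}V^\pi(x)$, where $\mathcal D$ is the prompt distribution. The learner knows a base policy $\pi_0$ and a finite class $\Pi$ of at least two Markov policies, the *students*. For a distribution $w$ on $\Pi$, put $V^w=\sum_\sigma w(\sigma)V^\sigma$.

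A *problem* is an independent draw of a prompt $x_0\sim\mathcal D$ together with expert anchors $x_t\in\mathcal S_t$, for $1\le t\le T$. A *rollout* starts at any state seen so far, plays actions of the learner's choice, and reveals the visited states and the final reward.

CRUST maintains a distribution $p$ on $\Pi$, initially uniform. It handles each problem in three steps.

1. **Unhinted rollouts:** Compute a slightly smoothed estimate $v$ of $V^p(x_0)$.
2. **Reading the trace:** Set $w_0=p$. At anchor $x_t$, try episodes from the base policy and record how students drawn from $w_t$ fare afterwards. Fit a decoder that guesses the episode from such a record. Then take a record at $x_{t+1}$ and decode it. Obtain $w_{t+1}$ by favoring the students that are likely to write the decoded episode.
3. **Update:** With a small step size $\gamma$, set
$$p\leftarrow\frac{p+\gamma\,v\,w_T}{1+\gamma\,v}.\tag{1}$$

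The output $\hat\pi$ is drawn from the distribution $p$ held at the start of a uniformly random round. Appendix A gives the full algorithm.

### 2.1 Theoretical Insights into Reading, SFT, and CRUST

**What a state means:** We use bisimulation [17], refined so that the students respect it.

**Definition 1 (Meaning).** Two final states have the same meaning if they have the same reward. For $t<T$, two states of $\mathcal S_t$ have the same meaning if

- each policy in $\Pi\cup\{\pi_0\}$ has the same action distribution at both, and
- each action leads from both to the same distribution over meanings in $\mathcal S_{t+1}$.

This equivalence always exists, and backward induction shows that $V^\sigma(s)$ depends only on the meaning of $s$ for each $\sigma\in\Pi$. The learner is not told the equivalence. Even testing whether two states are equivalent can take exponentially many rollouts, since they may differ on a single completion.

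**What SFT would deliver after translation:** Given the prompt $x$, let $\nu_x$ be the law of the meanings of $(x_1,\dots,x_T)$. Let $\mu^\pi_x$ be the law of the meanings of the states that $\pi$ visits from $x$.

**Definition 2 (Fidelity).**
$$F_x(\pi)=\Big(\sum_z\sqrt{\mu_x^\pi(z)\,\nu_x(z)}\Big)^2,\qquad F(\pi)=\mathbb E_{x\sim\mathcal D}F_x(\pi).$$

When the expert's traces are correct, the Cauchy–Schwarz and Jensen inequalities give
$$J(\pi)\ \ge\ F(\pi)\ \ge\ \exp\big(-\mathbb E_x\,\mathrm{KL}(\nu_x\,\|\,\mu_x^\pi)\big).\tag{2}$$
The exponent contains the excess SFT loss of $\pi$ on the translated traces. Attaining the best fidelity therefore attains the success rate that the best translated likelihood certifies.

Three cases help to read the definition. If the expert is deterministic, $F(\pi)$ is the probability that $\pi$ passes through the meanings of all its anchors. If a diverse expert follows the strategy of $\pi$ with probability $\alpha$ and does anything else otherwise, then $F(\pi)\ge\alpha$. In the navigation task of [1] with expert jumps of size $k$, let an episode be $k$ unit moves. The student that always moves right has fidelity one, although it gives probability zero to the expert's jumps.

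**Why rollouts are enough:** Suppose that $w_t$ were the exact Bayesian posterior over students given the first $t$ meanings. Along a trajectory $(s_t)$ of any student $\pi$, the ratio
$$V^{w_t}(s_t)\,/\,w_t(\pi)$$
would be a supermartingale. So if the current mixture rarely succeeds, a successful trajectory of $\pi$ typically raises the weight of $\pi$ by a large factor.

The exact posterior is out of reach. However, the supermartingale property is just one inequality per student and per step, and the learner can test it with its own rollouts. CRUST trains the decoder until these inequalities hold. Since its measurements depend only on meanings, the conclusion transfers from the trajectories of $\pi$ to the expert's traces. This transfer is made once for the whole trace, at a cost of exactly $F_x(\pi)$.

### 2.2 Formal Guarantees for Arbitrary Student Classes

**Setting and assumptions:** The anchors may have any joint law given the prompt, provided that $r(x_T)=1$. The only other assumption is that the base policy covers single episodes:
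$$\sigma(a\mid s)\le\Lambda\,\pi_0(a\mid s)\qquad\text{for all }\sigma\in\Pi\text{ and all }s,a.\tag{3}$$
For example, suppose the base model completes a step with probability at least $1/\Lambda$. Then the base model conditioned on completing each step satisfies (3). Over a whole solution, the likelihood ratio may still be $\Lambda^T$.

We begin with what fails. A *single-hint learner* may read entire traces and output any policy. On each problem it may roll out from the prompt, from one adaptively chosen anchor, and from states reached from these two. This includes SFT followed by RL and every method that resets to independently sampled expert states.

**Proposition 1 (Failure of single hints).** *Fix integers $m,k\ge1$ and $q\ge2$, and let $\alpha=1-1/q$. There is a family of tasks with known deterministic transitions, $T=m(k+1)$, $A=\Lambda=2$ and $|\Pi|=2^{mk}$ with the following properties.*

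1. *Every task has a student $\pi$ with $J(\pi)=1$ and $F_x(\pi)\ge\alpha$ for all prompts $x$.*
2. *Every single-hint learner that uses at most $R$ problems and $R$ rollouts has, on some task,*
$$\mathbb E\,J(\hat\pi)\le\alpha^k+(R+1)(k+2)2^{-m}.$$

Take $q=100$ and $k=m$. The expert then agrees in meaning with a perfect student on 99% of its traces. Yet a budget of $2^{m/2}$ gives success rate $e^{-\Omega(\sqrt T)}$, because the learner pays for the remaining 1% again in every block of $m$ steps. Our main result shows that branching along the whole trace pays for it only once.

**Theorem 1 (Success of CRUST).** *Let $\varepsilon\in(0,1)$. Using $N=\lceil36\ln|\Pi|/\varepsilon^2\rceil$ problems and $\mathrm{poly}(\Lambda,T,\ln A,\ln|\Pi|,1/\varepsilon)$ rollouts, CRUST returns $\hat\pi\in\Pi$ with*
$$\mathbb E\,J(\hat\pi)\ \ge\ \max_{\pi\in\Pi}F(\pi)-\varepsilon.$$

The output is one student, evaluated on fresh prompts with no hints. Neither cost depends on the number of states or meanings. The theorem applies at every level of fidelity, so the class need not contain a good model of the expert. On the family just described, it gives success rate $0.98$ with $\mathrm{poly}(T)$ rollouts.

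If the verifier is also available at test time, modest fidelity is enough to solve almost every problem.

**Corollary 1.** *Suppose some $\pi\in\Pi$ has $F_x(\pi)\ge\alpha>0$ for all $x$. Run CRUST $k$ times, each time skipping a problem if one attempt by an earlier output solves it. Give each of the $k$ outputs one attempt at a fresh prompt. The probability that all of them fail is at most $(1-\alpha)^k+\varepsilon/\alpha$.*

## 3 Further Insights into CRUST

### 3.1 When the Student Understands the Expert Imperfectly

Equality of meanings is an exact condition. A graded alternative asks how useful the student's own step is, compared with the expert's. Let $c_t(a)$ be the largest $c\in[0,1]$ such that
$$Q^\sigma(x_t,a)\ge c\,V^\sigma(x_{t+1})\qquad\text{for all }\sigma\in\Pi.$$
Define
$$C(\pi)=\mathbb E\prod_{t=0}^{T-1}\Big(\sum_a\pi(a\mid x_t)\,c_t(a)\Big),$$
where the expectation is over a problem.

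If $a$ leads to the meaning of $x_{t+1}$ with probability $c$, then $c_t(a)\ge c$. Hence $C\ge F$ for a deterministic expert. But $C$ can be large when no meanings coincide. If the steps of $\pi$ always retain a fraction $1-\beta$ of the expert's usefulness, then $C(\pi)\ge(1-\beta)^T$. For diverse experts, on the other hand, $C$ can be exponentially smaller than $F$.

**Algorithm: CRUST variant.** Drop the decoder. Score each sampled episode by the success rate after playing it at $x_t$, divided by the success rate from $x_{t+1}$. Measure both rates with the students that would write this episode. Details are in Appendix A.2.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. Using $N=\lceil36\ln|\Pi|/\varepsilon^2\rceil$ problems and $\tilde O(\Lambda T^3\ln|\Pi|/\varepsilon^7)$ rollouts in expectation, the variant returns $\hat\pi\in\Pi$ with $\mathbb E\,J(\hat\pi)\ge\max_{\pi\in\Pi}C(\pi)-\varepsilon$.*

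### 3.2 What Cannot Be Improved

**Proposition 2.** *Each of the following holds for all learners, in the worst case over a family of tasks on which $C=F$.*

- **(a)** *Let $|\Pi|=2^d$ and $\varepsilon\le1/16$. The guarantee of Theorem 1 requires more than $d/(512\varepsilon^2)$ problems, however many rollouts are used.*
- **(b)** *Let $\Lambda\ge2$ be an integer. Even when $\max F=1$, $R$ rollouts give success rate at most $(R+1)/\Lambda$.*
- **(c)** *Let $\alpha\in(0,1)$, $T\ge2$ and $\Lambda=2$. When $\max F=\alpha$, $R$ rollouts give success rate at most $\alpha+(R+1)2^{-T}$, even if some student is perfect.*

Part (c) shows that no larger function of the best fidelity can be guaranteed at polynomial cost.

## 4 Related Work

**Prefix hints for reasoning.** Starting rollouts along a demonstration is a classical exploration device [4]. BREAD [1], UFT [2], PrefixRL [3] and POPE [5] apply it to language models. The PrefixRL guarantee assumes that a policy in the class produces the traces, and it uses a critic class. Its authors leave the observed transfer from hinted to unhinted prompts outside their theory. Xia et al. [6] bound such transfer for a fixed policy. Theorems 1 and 2 are learning guarantees for unhinted prompts when no student can produce the traces.

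**Imitation learning.** Horizon-free Hellinger guarantees are known for behavior cloning [7], and Rohatgi et al. [8] study them under misspecification. Both works use the students' likelihoods of the expert's actions, which may all be zero here. Viano et al. [9] handle an inexpressible expert by querying it interactively and assuming a class that contains its value function. Methods for state-only data use discriminator or value classes [10, 11]. Our decoder resembles the inverse dynamics model of [12], but its input consists only of rollout outcomes. This is why a decoder trained on the student's text remains valid on the expert's.

**Classical RL with resets.** CPI [13] and PSDP [14] reset to a fixed distribution at each step. Without a completeness assumption, the PSDP bound loses the sum over steps of the total variation mismatch, although it needs only the marginals to match. Krishnamurthy, Li and Sekhari [15] and Li [16] prove exponential lower bounds for such resets. Proposition 1 borrows their idea of hiding combination locks behind decoy states. The positive result of [15] also tells states apart by rollouts of test policies. It requires few latent states and resets that cover every transition, and Theorem 1 requires neither.

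**Tools.** Update (1) is a form of the Prod rule [18]. The decoder is fitted by the boosting argument used for regularity and pseudoentropy [19, 20]. The change of measure in Appendix B.3 is the easy direction of Alberti's variational formula for fidelity [21]. The new step is to enforce the posterior supermartingale inequality using verifier outcomes alone.

## 5 Discussion and Limitations

The two hypotheses behind BREAD hold for arbitrary finite student classes, in the following sense. A trace that the students understand carries the same likelihood guarantee as its translation, and the exploration cost is governed by a single step.

Our results count problems and rollouts. They do not give computational efficiency, since CRUST keeps a weight for every student. The polynomial in Theorem 1 has large exponents, which we have not optimized. Both benchmarks are defined relative to the whole class, so students that react strongly to the expert's style can lower them. We assume one student episode per expert step. Finally, we do not analyze GRPO updates, and Proposition 1 does not cover BREAD's binary search, which visits several anchors of one trace.

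---

Appendix A specifies both algorithms. Appendix B proves the results of Section 2, and Appendix C proves those of Section 3.

## A Full Versions of the Algorithms

Set $\gamma=\varepsilon/6$, so that $N=\lceil\ln|\Pi|/\gamma^2\rceil$. The *softened reward* is $\tilde r=\gamma+(1-\gamma)r$. Its value functions are
$$W^\sigma=\gamma+(1-\gamma)V^\sigma\in[\gamma,1],\qquad W^w=\sum_\sigma w(\sigma)W^\sigma.$$
When branching at a state $s$, we consider only actions in the support of $\pi_0(\cdot\mid s)$ and write
$$\rho_\sigma(a)=\sigma(a\mid s)/\pi_0(a\mid s)\in[0,\Lambda].$$

On each problem, both algorithms compute a *credit* $\omega:\Pi\to[0,\infty)$ and update
$$p\leftarrow\frac{p+\gamma\omega}{1+\gamma|\omega|},\qquad\text{where }|\omega|=\sum_\sigma\omega(\sigma).\tag{4}$$
This keeps $p$ fully supported. All sampling below uses fresh randomness.

### A.1 CRUST

The parameters are
$$\kappa=\frac{\gamma^2}{12T},\qquad B=\frac{3\Lambda^2}{\kappa},\qquad\lambda=\frac{4\kappa}{B^2},$$
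$$n=\Big\lceil\frac{\Lambda^2\ln(2A)}{2\kappa^4}\Big\rceil,\qquad I=\Big\lfloor\frac{B^2\ln A}{2\kappa^2}\Big\rfloor+1,\qquad M=\Big\lceil\frac{B^2}{2\kappa^2}\ln\frac{2I|\Pi|B}{\kappa}\Big\rceil.$$

Fix a distribution $w$ on $\Pi$ and a state $s\in\mathcal S_t$. We need three objects.

- A **record** of a state $s'\in\mathcal S_{t+1}$ is obtained by drawing students $\sigma_1,\dots,\sigma_n\sim w$ and rolling each out once from $s'$. If the softened rewards are $\tilde r_i$, the record is the function
$$y(a)=\frac1n\sum_{i=1}^n\rho_{\sigma_i}(a)\,\tilde r_i.$$
- A **practice pair** $(a,y)$ is obtained by drawing $a\sim\pi_0(\cdot\mid s)$, playing it at $s$, and taking a record $y$ of the resulting state.
- A **decoder** $L$ maps each record $y$ to a distribution $L(\cdot\mid y)$ on actions. It determines
$$\ell_\sigma(y)=\kappa+\sum_bL(b\mid y)\rho_\sigma(b),\qquad h(y)=\kappa+\sum_bL(b\mid y)\,y(b),$$
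$$g_\sigma(b,y)=\rho_\sigma(b)\frac{h(y)}{\ell_\sigma(y)}-y(b).$$

**Procedure** $\mathrm{Read}(w,s,s')$:

1. Start with $L(\cdot\mid y)=\pi_0(\cdot\mid s)$ for every $y$.
2. Repeat the following at most $I$ times. Draw $M$ practice pairs and compute the empirical mean of $g_\sigma(a,y)$ for each $\sigma\in\Pi$. If all these means are at most $3\kappa$, leave the loop. Otherwise choose a $\sigma$ with the largest mean, breaking ties by a fixed order, and replace $L$ by
$$L'(b\mid y)\propto L(b\mid y)\,e^{\lambda g_\sigma(b,y)}.$$
3. Take a record $y$ of $s'$, and return $\ell(\sigma)=\ell_\sigma(y)$ for all $\sigma$.

**Credit.** Let $v$ be the mean softened reward of $\lceil\gamma^{-2}\rceil$ rollouts from $x_0$, each with an independent student from $p$. Set $w_0=p$. For $t=0,\dots,T-1$, let $\ell=\mathrm{Read}(w_t,x_t,x_{t+1})$ and set $w_{t+1}(\sigma)\propto w_t(\sigma)\ell(\sigma)$. Return $\omega=v\,w_T$, which turns (4) into (1).

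### A.2 The Variant

Let $M'=\lceil4\Lambda T^2\gamma^{-4}\ln(T/\gamma)\rceil$ and $\omega_0=p$. For $t=0,\dots,T-1$, branch at $s=x_t$ as follows.

1. Draw $a_1,\dots,a_{M'}\sim\pi_0(\cdot\mid x_t)$. For an action $a$, let $w^a$ be the distribution proportional to $\omega_t(\sigma)\rho_\sigma(a)$. If these weights all vanish for $a_i$, the $i$th term below is zero.
2. Play $a_i$ at $x_t$ and finish with a student from $w^{a_i}$. Let $\tilde r_i$ be the softened reward.
3. Roll out repeatedly from $x_{t+1}$, each time with a fresh student from $w^{a_i}$. Accept each attempt with probability equal to its softened reward. Let $K_i$ be the index of the first accepted attempt.
4. Set
$$\omega_{t+1}(\sigma)=\omega_t(\sigma)\cdot\frac1{M'}\sum_i\rho_\sigma(a_i)\,\tilde r_i\,K_i.$$

The credit is $\omega=\omega_T$.

## B Proofs for Section 2

### B.1 Proof of Proposition 1

**States and students.** Prompts are uniform on a set of size $4^m$, and each action appends one bit. Divide the $T$ positions into blocks $0,1,\dots,k$ of length $m$. For each $\vartheta\in\{0,1\}^{mk}$, the student $\pi_\vartheta$ writes fair bits in block $0$ and the corresponding bits of $\vartheta$ afterwards. Its action distribution depends only on the position. The base policy is uniform.

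**A random task.** Draw $\theta=(\theta_1,\dots,\theta_k)$ uniformly. For each prompt $x$, each $1\le i\le k$ and all $u,b\in\{0,1\}^m$, define a coin $Z(x,u,i,b)$. It equals $1$ if $b=\theta_i$, and is an independent Bernoulli$(\alpha)$ variable otherwise. A solution with blocks $u,b_1,\dots,b_k$ has reward
$$\prod_{i=1}^kZ(x,u,i,b_i).\tag{5}$$
Thus $J(\pi_\theta)=1$.

For each prompt, also draw a secret uniform bijection from a set of $q2^m$ labels to $\{0,1\}^m\times\{1,\dots,q\}$. The expert picks a uniform label $e$, which encodes a pair $(u,j)$. Its anchors are the formal texts $x_t=(x,e,t)$. Call the trace *flawed* if $j=q$.

The final anchor has reward $1$. To score a completion of $x_t$ with $t<T$, replace the hint by the first $t$ bits of $u\theta$ and apply (5), with one exception. If the trace is flawed and position $t+1$ lies in a block $i\ge1$, the coin $Z(x,u,i,\theta_i)$ is read as $0$.

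On an unflawed trace, $x_t$ and the student text made of the first $t$ bits of $u\theta$ earn the same reward after every completion. Since the policies depend only on the position, these two states have the same meaning. Hence $\nu_x\ge\alpha\mu_x^{\pi_\theta}$, which gives $F_x(\pi_\theta)\ge\alpha$.

**Simplifying the learner.** We may assume $R+1\le2^m$, since otherwise the bound is trivial. Treat the test of $\hat\pi$ as one more rollout on one more prompt. The $R+1$ prompts are distinct except with probability $(R+1)^24^{-m}\le(R+1)2^{-m}$. At this cost, we may give every problem independent coins and an independent bijection.

The label is then independent of $(u,j)$, $\theta$ and the coins, so it can be ignored. The anchor $x_T$ reveals nothing. An anchor with $t<m$ can be simulated from the prompt once $u$ is known. So we may assume that on each problem the learner makes at most one request, either for $u$ or for a *late* anchor with $m\le t<T$.

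**A null experiment.** Answer rollouts from the prompt by (5), but with all coins independent Bernoulli$(\alpha)$, including those at $\theta_i$. Answer rollouts from a late anchor using a second, independent table of such coins. The answer is a product of one coin for each block in which the learner supplies bits, indexed by that block and those bits. Requests for $u$ are answered truthfully.

Call a rollout *lucky* if either of the following holds.

- The learner supplies all $m$ bits of some block $i\ge1$, and they equal $\theta_i$.
- The rollout starts from the prompt and its block $0$ equals the problem's $u$, which has not been revealed.

Fix $\theta$ and all the strings $u$, and consider the real experiment before the first lucky rollout. Rollouts from a prompt and from its late anchor read disjoint sets of coins. The only coin at $\theta_i$ that can be read belongs to the block that the late anchor has partly written. Its value is the indicator that the trace is unflawed. This is an independent Bernoulli$(\alpha)$ variable, and it is used nowhere else because there is only one anchor.

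So all coins read are independent Bernoulli$(\alpha)$ variables, and two reads hit the same coin exactly when they do so in the null experiment. The two experiments can therefore be coupled to agree until the first lucky rollout is submitted.

In the null experiment, the history is independent of $\theta$, and each unrevealed $u$ remains uniform. Each rollout is thus lucky with probability at most $(k+1)2^{-m}$. The test succeeds with probability $\alpha^k$. The real success probability, averaged over tasks, is at most
$$\alpha^k+(R+1)(k+1)2^{-m}+(R+1)2^{-m}.$$
Some task is no better than the average. ∎

### B.2 Two Lemmas

The first lemma reduces learning to two properties of the credit.

**Lemma 1.** *Fix $\pi\in\Pi$ and a function $b:\mathcal S_0\to[0,1]$. Suppose that for every fully supported $p$ and every prompt $x$,*
$$\mathbb E\big[\,|\omega|\;\big|\;x\big]\le V^p(x)+\gamma,\qquad\mathbb E\Big[\ln\Big(1+\gamma\frac{\omega(\pi)}{p(\pi)}\Big)\;\Big|\;x\Big]\ge\gamma\,\big(b(x)-4\gamma\big).\tag{6}$$
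*Suppose each problem is used with probability $f(x)$, independently of its anchors given its prompt $x$, and is skipped otherwise. Then*
$$\mathbb E[f(x)V^{\hat\pi}(x)]\ge\mathbb E[f(x)b(x)]-\varepsilon.$$

**Proof.** Let $p_i$ be the distribution at the start of round $i$. Update (4) changes $\ln p(\pi)$ by $\ln(1+\gamma\omega(\pi)/p(\pi))-\ln(1+\gamma|\omega|)$. Using $\ln(1+u)\le u$ and (6), the expected change in round $i$ is at least
$$\gamma\,\mathbb E\big[f(x)\big(b(x)-V^{p_i}(x)\big)\big]-5\gamma^2.$$
The total change over all rounds is at most $\ln|\Pi|\le N\gamma^2$. Sum over $i$ and divide by $N\gamma$. Since $6\gamma=\varepsilon$, the claim follows. ∎

The second lemma is the one-step supermartingale inequality.

**Lemma 2.** *Fix $w$, $s$ and $\pi\in\Pi$. Let $s'$ result from playing $a\sim\pi(\cdot\mid s)$ at $s$, and let $\ell=\mathrm{Read}(w,s,s')$. Then*
$$\mathbb E\left[\frac{\sum_\sigma w(\sigma)\ell(\sigma)W^\sigma(s')}{\ell(\pi)}\right]\le W^w(s)+6\kappa.$$

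**Proof.** *Records are accurate.* Given $s'$, a record has mean
$$\bar y_{s'}(a)=\sum_\sigma w(\sigma)\rho_\sigma(a)W^\sigma(s').$$
Each $y(a)$ averages $n$ independent variables in $[0,\Lambda]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\,\|y-\bar y_{s'}\|_\infty\le\Lambda\sqrt{\ln(2A)/(2n)}\le\kappa^2.\tag{7}$$

*Properties of the tests $g_\sigma$.* Fix a decoder. For a practice pair, the Bellman equation of each student gives
$$\mathbb E\,y(a)=\sum_\sigma w(\sigma)\sum_a\sigma(a\mid s)\,\mathbb E[W^\sigma(s')\mid s,a]=W^w(s).$$
Write $\mathbb E_\sigma$ for the expectation when the action is drawn from $\sigma$ in place of $\pi_0$. Then
$$\mathbb E\,g_\sigma(a,y)=\mathbb E_\sigma\Big[\frac{h(y)}{\ell_\sigma(y)}\Big]-W^w(s).\tag{8}$$
If the action is instead drawn from the decoder, then for every $y$,
$$\sum_bL(b\mid y)\,g_\sigma(b,y)=(\ell_\sigma(y)-\kappa)\frac{h(y)}{\ell_\sigma(y)}-(h(y)-\kappa)\le\kappa.\tag{9}$$
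Finally, $g_\sigma$ takes values in $[-\Lambda,\ \Lambda(\Lambda+\kappa)/\kappa]$. This interval has length at most $B$.

*The loop ends with all tests passed.* Let $\mathcal G$ be the event that every empirical mean computed in step 2 is within $\kappa$ of its expectation. Each iteration uses fresh pairs. Hoeffding's inequality and a union bound therefore give
$$\mathbb P(\mathcal G^c)\le2I|\Pi|e^{-2M\kappa^2/B^2}\le\kappa/B.$$

Consider the log-loss $\Phi(L)=\mathbb E[-\ln L(a\mid y)]$ on a practice pair. It is nonnegative, and initially it is at most $\ln A$. On $\mathcal G$, each update uses a test with $\mathbb E\,g_\sigma\ge2\kappa$. By Hoeffding's lemma and (9),
$$\begin{aligned}\Phi(L')-\Phi(L)&=-\lambda\,\mathbb E\,g_\sigma(a,y)+\mathbb E\ln\sum_bL(b\mid y)e^{\lambda g_\sigma(b,y)}\\&\le-2\lambda\kappa+\lambda\kappa+\frac{\lambda^2B^2}{8}=-\frac{2\kappa^2}{B^2}.\end{aligned}$$
Thus $I$ updates would make $\Phi$ negative. On $\mathcal G$ the loop must therefore end by passing all tests, and the final decoder has $\mathbb E\,g_\pi\le4\kappa$. Off $\mathcal G$ we still have $g_\pi\le B$. Averaging (8) over the final decoder, which is independent of $s'$, gives
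$$\mathbb E\big[h(y)/\ell_\pi(y)\big]\le W^w(s)+5\kappa\tag{10}$$
for the record $y$ taken in step 3.

*Conclusion.* For this record,
$$\sum_\sigma w(\sigma)\ell_\sigma(y)W^\sigma(s')=\kappa W^w(s')+\sum_bL(b\mid y)\,\bar y_{s'}(b)\le h(y)+\|y-\bar y_{s'}\|_\infty.$$
Divide by $\ell_\pi(y)\ge\kappa$, take expectations, and apply (7) and (10). ∎

### B.3 Proof of Theorem 1

Fix $\pi\in\Pi$, a fully supported $p$, and a prompt $x$. We verify (6) with $b(x)=F_x(\pi)$. The first inequality holds because $|\omega|=v$ has mean $W^p(x)\le V^p(x)+\gamma$. For the second, put
$$S=\frac{\omega(\pi)}{p(\pi)}=\frac{v\,w_T(\pi)}{p(\pi)}>0,\qquad G=\frac{S}{1+\gamma S}.$$
Since $\ln(1+\gamma S)\ge\gamma G$, it suffices to show that $\mathbb E\,G\ge F_x(\pi)-4\gamma$ on an expert trace.

**Step 1: read a trajectory of $\pi$.** For the analysis, feed the credit routine a trajectory $s_0=x,s_1,\dots,s_T$ of $\pi$ in place of the anchors. Write $\mathbb E^\pi$ for this experiment. The call at step $t$ uses only $w_t,s_t,s_{t+1}$, so the trajectory can be generated as it is read.

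Let $X_t=W^{w_t}(s_t)/w_t(\pi)$. The normalization of $w_{t+1}$ cancels in this ratio, so
$$X_{t+1}=\frac{\sum_\sigma w_t(\sigma)\ell(\sigma)W^\sigma(s_{t+1})}{w_t(\pi)\,\ell(\pi)}.$$
Lemma 2 and $W^{w_t}\ge\gamma$ show that, given the past, $X_{t+1}$ has mean at most $(1+6\kappa/\gamma)X_t=(1+\frac{\gamma}{2T})X_t$. Also $W^{w_T}(s_T)\ge r(s_T)$ and $e^{\gamma/2}\le1+\gamma$. Hence
$$\mathbb E^\pi\Big[r(s_T)\frac{p(\pi)}{w_T(\pi)}\Big]\le(1+\gamma)\,W^p(x).\tag{11}$$

Write $W=W^p(x)$. The estimate $v$ is independent of the variables in (11). It satisfies $v\ge\gamma$, has mean $W$, and has variance at most $\gamma^2W$. Taking expectations in the identity
$$\frac1v=\frac1W-\frac{v-W}{W^2}+\frac{(v-W)^2}{W^2v}$$
gives $\mathbb E[1/v]\le(1+\gamma)/W$. Since $1/G=1/S+\gamma$, we obtain
$$\mathbb E^\pi[r(s_T)/G]\le(1+\gamma)^2+\gamma\le1+4\gamma.\tag{12}$$

**Step 2: only meanings matter.** The law of $\mathrm{Read}(w,s,s')$ depends on $s$ and $s'$ only through their meanings. Indeed, the meaning of $s$ determines $\pi_0(\cdot\mid s)$, the ratios $\rho_\sigma$, and the law of the next meaning after each action. Given $w$ and these ratios, the law of a record of any state depends only on the values $V^\sigma$ at that state, and hence only on its meaning.

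By induction on $t$, the conditional law of $G$ given the input states depends only on their sequence of meanings $z$. This law is the same whether the states came from $\pi$ or from the expert. Denote its expectation by $\mathbb E_z$.

**Step 3: pass to the expert.** For every $z$ we have $\mathbb E_z[G]\,\mathbb E_z[1/G]\ge1$. Every $z$ in the support of $\nu_x$ ends with reward $1$. Summing over this support and applying Cauchy–Schwarz,
$$\begin{aligned}F_x(\pi)&\le\Big(\sum_z\sqrt{\nu_x(z)\,\mathbb E_z[G]}\ \sqrt{\mu_x^\pi(z)\,\mathbb E_z[1/G]}\Big)^2\\&\le\mathbb E[G]\cdot\mathbb E^\pi[r(s_T)/G].\end{aligned}$$
Here $\mathbb E[G]$ refers to an expert trace. By (12),
$$\mathbb E[G]\ge F_x(\pi)/(1+4\gamma)\ge F_x(\pi)-4\gamma.$$
This proves (6), and Lemma 1 with $f\equiv1$ gives the guarantee.

**Cost.** Each call to Read uses at most $IM(n+1)+n$ rollouts. There are $NT$ calls, and $N\lceil\gamma^{-2}\rceil$ further rollouts estimate $v$. The total is
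$$\tilde O\big(\Lambda^{10}\,T^{13}\,\varepsilon^{-26}\,\ln^2\!A\ \ln^2|\Pi|\big).\qquad∎$$

### B.4 Proof of Corollary 1

Let $\hat\pi_i$ be the output of run $i$. That run uses a problem with probability $f_i(x)=\prod_{j<i}(1-V^{\hat\pi_j}(x))$. Put $u_i=\mathbb E f_i(x)$, so that $u_1=1$.

Appendix B.3 proved (6) with $b(x)=F_x(\pi)\ge\alpha$. Apply Lemma 1 conditionally on the earlier runs. This gives
$$u_{i+1}=u_i-\mathbb E[f_i(x)V^{\hat\pi_i}(x)]\le(1-\alpha)u_i+\varepsilon.$$
Hence the failure probability $u_{k+1}$ is at most $(1-\alpha)^k+\varepsilon/\alpha$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 2

Fix $\pi$, a fully supported $p$, and a whole trace. Put $\bar c_t=\sum_a\pi(a\mid x_t)c_t(a)$ and $c=\prod_t\bar c_t$. We prove (6) conditionally on the trace, with $c$ in place of $b(x)$. Averaging over the trace and applying Lemma 1 with $b(x)=\mathbb E[c\mid x]$ then gives the guarantee.

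At step $t$, condition on $\omega_t$. For each action $a$ for which $w^a$ is defined, let
$$q(a)=\sum_\sigma w^a(\sigma)\big(\gamma+(1-\gamma)Q^\sigma(x_t,a)\big),\qquad u(a)=W^{w^a}(x_{t+1})\ge\gamma.$$
The definition of $c_t(a)\le1$ implies $q(a)\ge c_t(a)u(a)$. Given $a_i=a$, the reward $\tilde r_i\le1$ has mean $q(a)$, and $K_i$ is an independent geometric variable with parameter $u(a)$. Therefore
$$\mathbb E[\tilde r_iK_i\mid a]=\frac{q(a)}{u(a)},\qquad\mathbb E[(\tilde r_iK_i)^2\mid a]\le\frac{2q(a)}{u(a)^2}\le\frac2\gamma\cdot\frac{q(a)}{u(a)}.\tag{13}$$

**Total credit.** Let $m(a)=\sum_\sigma\omega_t(\sigma)\rho_\sigma(a)$. Then $\sum_\sigma\omega_t(\sigma)\rho_\sigma(a)W^\sigma(x_{t+1})=m(a)u(a)$. By (13) and the Bellman equation,
$$\mathbb E\sum_\sigma\omega_{t+1}(\sigma)W^\sigma(x_{t+1})=\sum_{a:\,m(a)>0}\pi_0(a\mid x_t)\,m(a)\,q(a)=\sum_\sigma\omega_t(\sigma)W^\sigma(x_t).$$
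Since $W^\sigma(x_T)=1$, iterating gives $\mathbb E|\omega|=W^p(x_0)\le V^p(x_0)+\gamma$.

**Credit of $\pi$.** If $c<\gamma$, the second inequality of (6) is trivial. Otherwise $\bar c_t\ge\gamma$ for every $t$. Suppose $\omega_t(\pi)>0$. The ratio $\omega_{t+1}(\pi)/\omega_t(\pi)$ is the average of $M'$ independent copies of $Y=\rho_\pi(a_i)\tilde r_iK_i\ge0$. By (13),
$$\mathbb EY\ge\bar c_t\ge\gamma,\qquad\mathbb EY^2\le(2\Lambda/\gamma)\,\mathbb EY.$$

Apply Chernoff's method with $e^{-z}\le1-z+z^2/2$ for $z\ge0$. The average falls below $(1-\gamma/T)\,\mathbb EY$ with probability at most
$$\exp\Big(-\frac{M'\gamma^2(\mathbb EY)^2}{2T^2\,\mathbb EY^2}\Big)\le\exp\Big(-\frac{M'\gamma^4}{4\Lambda T^2}\Big)\le\frac\gamma T.$$
So with probability at least $1-\gamma$, this happens at no step, and then $\omega(\pi)/p(\pi)\ge(1-\gamma/T)^Tc\ge(1-\gamma)c$. Using $\ln(1+z)\ge z-z^2/2$,
$$\mathbb E\ln\Big(1+\gamma\frac{\omega(\pi)}{p(\pi)}\Big)\ge(1-\gamma)^2\gamma c-\frac{\gamma^2}2\ge\gamma(c-4\gamma).$$

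**Cost.** Since $\mathbb EK_i\le1/\gamma$, the expected number of rollouts is at most $NTM'(1+1/\gamma)=\tilde O(\Lambda T^3\ln|\Pi|/\varepsilon^7)$. ∎

### C.2 Proof of Proposition 2

The base policy is uniform in all three parts. In (a) and (b) we take $T=1$, and the expert's only anchor is a fixed extra state with reward $1$. Then $F=C=J$.

**(a)** Prompts are uniform pairs $(i,j)$ with $1\le i\le d$ and $j$ in a large finite set. The answer is one bit, and $\Pi$ consists of all $2^d$ functions of $i$. Let $\beta=4\varepsilon\le1/4$, and draw $\theta\in\{0,1\}^d$ uniformly. Independently for each prompt, the unique accepted answer equals $\theta_i$ with probability $\frac12+\beta$. The student that answers $\theta_i$ has average success rate $\frac12+\beta$.

Suppose the learner uses $N\le d/(512\varepsilon^2)=d/(32\beta^2)$ problems. Make the range of $j$ so large that the training and test prompts are distinct except with probability $\varepsilon/2$. At this cost, we may treat their accepted answers as independent given $\theta$. Rollouts reveal at most the accepted answers of the training prompts.

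Flipping $\theta_i$ changes the law of these data by KL divergence at most $16\beta^2N/d\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. So the answer to the test prompt differs from $\theta_i$ with probability at least $\frac14$. The learner's average shortfall is at least $\beta/2-\varepsilon/2>\varepsilon$.

**(b)** Take one prompt, $\Lambda$ actions, and the $\Lambda$ deterministic students. One uniformly random action is accepted. It appears among the $R$ trials and the final answer with probability at most $(R+1)/\Lambda$.

**(c)** Actions append bits, and $\Pi$ contains one student for each fixed string in $\{0,1\}^T$. There are two prompts. The first has probability $\alpha$ and accepts every string. The second accepts only a uniformly random string $\theta$, so the student that writes $\theta$ is perfect. On both prompts, the expert's anchors are fixed extra states from which every completion is accepted.

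The first prompt contributes $\alpha$ to both $F$ and $C$ for every student. On the second prompt, every first action has a rejected completion because $T\ge2$, whereas $x_1$ has none. This prompt therefore contributes $0$ to both. Finally, $\theta$ appears among the $R$ trials and the final answer with probability at most $(R+1)2^{-T}$. ∎
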